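\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vone}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title{A short proof of the Gaussian approximation for the sup-norm
of high-dimensional U-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Chen's Gaussian approximation theorem
for high-dimensional non-degenerate U-statistics of order two. One argument
covers both sub-exponential kernels and kernels with a uniform fourth moment.
Under the original assumptions it gives the rate $n^{-K/6}$ of Chen's later
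journal paper, and hence the original rate $n^{-K/8}$. The proof consists of
three elementary lemmas and one Lindeberg replacement. It quotes no central
limit theorem, maximal inequality or anti-concentration inequality.
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$, $n\ge2$, be iid observations, and let $h(x,x')=h(x',x)$ be
an integrable kernel with values in $\R^d$. We study the U-statistic
\[
U=\binom n2^{-1}\sum_{1\le i<j\le n}h(X_i,X_j)
\]
when $d$ may far exceed $n$. In the motivating examples the observations lie in
$\R^p$ and $h$ is a $p\times p$ matrix, which we read as a vector of length
$d=p^2$.

\begin{exmp}
The kernel $(x-x')(x-x')^\top/2$ produces the sample covariance matrix. The
kernel with entries $2\cdot\vone\{(x_j-x'_j)(x_k-x'_k)>0\}-1$ produces the
matrix of Kendall's rank correlations.
\end{exmp}

Chen \cite[Theorems 2.1 and 2.2]{chen2016} showed that the largest entry of
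$\sqrt n(U-\E U)$ is close in law to a Gaussian maximum, with an error that
depends on the dimension only through its logarithm. The question addressed
here is: {\it how much machinery does this theorem need?}

The original proof has three substantial ingredients. The first is a maximal
inequality for the degenerate part of $U$, obtained from randomization, the
Hanson--Wright inequality, decoupling and a second Hoeffding decomposition. The
second is the Slepian--Stein comparison for truncated sums from \cite{cck2013}.
The third is anti-concentration of Gaussian maxima. An optimization over
truncation and smoothing parameters joins them. The shortest later proofs that
we know \cite{chen2018,sck2019} keep this structure and import the central
limit theorem of \cite{cck2017}, which itself rests on Nazarov's inequality. In
\cite{sck2019} the degenerate part is treated by symmetrization and Bonami's
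inequality. A different route uses Stein's method of exchangeable pairs
\cite{clp2022,ik2025}.

Our contribution is a proof in which each of the three ingredients is replaced
by a direct calculation. The degenerate part is bounded by differentiating a
squared norm twice. Anti-concentration follows by translating the region in
which a given coordinate is largest. The comparison with the Gaussian law
follows from one pointwise bound on a Taylor remainder. There is a single
smoothing scale, and no symmetrization, decoupling, chaos inequality,
truncation of the variables, or recursive inequality for the error. The
calculations build on known ideas, which are credited in
Remarks~\ref{rmk:max}--\ref{rmk:lindeberg}. The bootstrap results of
\cite{chen2016} are not considered here.

\medskip
{\bf Notations and definitions.} For $x\in\R^d$ put $m(x)=\max_kx_k$,
$\|x\|=\max_k|x_k|$ and $|x|_r=(\sum_k|x_k|^r)^{1/r}$. Throughout,
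$\ell=4\vee\log d$, so that $d^{1/\ell}\le e$ and
\begin{equation}\label{eq:norms}
\|x\|\le|x|_\ell\le e\|x\|.
\end{equation}
Inequalities between vectors, and sums of a vector and a scalar, are understood
coordinatewise. The symbol $\lesssim$ hides an absolute constant. Inside an
expectation, a kernel written without arguments is evaluated at independent
observations.

\section{Gaussian approximation}\label{sec:GA}

Let $g(x)=\E h(x,X_2)-\E h$ and $f(x,x')=h(x,x')-g(x)-g(x')-\E h$. Then
$\E g=0$, and $f$ is {\it canonical}: $f(X_1,X_2)$ has conditional mean zero
given either argument. Hoeffding's decomposition reads
\[
T:=\frac{\sqrt n}{2}(U-\E U)=L+W,\quad
L=\frac1{\sqrt n}\sum_{i=1}^ng(X_i),\quad
W=\frac1{\sqrt n(n-1)}\sum_{i<j}f(X_i,X_j).
\]
Let $Z\sim N(0,\Gamma)$, where $\Gamma$ is the covariance matrix of $g(X_1)$.
It may be singular, so the repeated entries of a symmetric matrix cause no
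difficulty. Define
\[
\rho(T,Z)=\sup_{t\in\R^d}|\Prob(T\le t)-\Prob(Z\le t)|.
\]
Taking $t$ with equal coordinates shows that $\rho(T,Z)$ dominates the
Kolmogorov distance between $m(T)$ and $m(Z)$, which is the quantity bounded in
\cite{chen2016}.

In the next two theorems $d=p^2$ with $p\ge3$, and $B_n\ge1$, $C_1,C_2>0$,
$K\in(0,1)$. The assumptions and their labels are those of \cite{chen2016}.

\begin{thm}[Sub-exponential kernel]\label{thm:exp}
Suppose that
\begin{itemize}
\item[\rm(GA.1)] for every $k$, $\E g_k^2\ge C_1$ and
$\displaystyle\max_{j=0,1,2}\E(|h_k|^{2+j}/B_n^j)\vee\E\exp(|h_k|/B_n)\le2$;
\item[\rm(GA.2)] $B_n^2\log^7(pn)/n\le C_2n^{-K}$.
\end{itemize}
Then, with $C$ depending only on $C_1$ and $C_2$,
\begin{equation}\label{eq:main}
\rho(T,Z)\le Cn^{-K/6}\le Cn^{-K/8}.
\end{equation}
\end{thm}

\begin{thm}[Kernel with a uniform polynomial moment]\label{thm:poly}
Suppose that
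\begin{itemize}
\item[\rm(GA.1')] for every $k$, $\E g_k^2\ge C_1$ and
$\displaystyle\max_{j=0,1,2}\E(|h_k|^{2+j}/B_n^j)\vee\E(\|h\|/B_n)^4\le1$;
\item[\rm(GA.2')] $B_n^4\log^7(pn)/n\le C_2n^{-K}$.
\end{itemize}
Then \eqref{eq:main} holds, again with $C$ depending only on $C_1$ and $C_2$.
\end{thm}

\begin{rmk}
The rate in \cite{chen2016} is $n^{-K/8}$, and $n^{-K/6}$ is the rate in
\cite[Corollary 2.2]{chen2018}. Both theorems come from the non-asymptotic
Theorem~\ref{thm:master}, which holds for every $d$. Applied to the kernel
$(h,-h)$, it gives the same rate for all hyperrectangles, and in particular for
$\|T\|$. We do not claim that the exponent is optimal. Faster rates are
obtained, by longer arguments, in \cite{ik2025} and, for sums, in
\cite{cckk2026}.
\end{rmk}

\section{Proofs of the main results}

Section~\ref{sec:max} bounds $W$. Section~\ref{sec:smooth} proves the two
lemmas needed to compare $L$ with $Z$, and Section~\ref{sec:proof} completes
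the proofs.

\subsection{A maximal inequality for the canonical term}\label{sec:max}

\begin{lem}[Second moment of $W$]\label{lem:max}
If $\E\|h\|^2<\infty$, then $\E\|W\|^2\lesssim n^{-1}\ell^2\,\E\|h\|^2$.
\end{lem}

\begin{proof}
Let $Q(x)=|x|_\ell^2$. At a point $u=x+sy\neq0$,
\[
\frac{d^2}{ds^2}Q(x+sy)
=2(\ell-1)\frac{\sum_k|u_k|^{\ell-2}y_k^2}{|u|_\ell^{\ell-2}}
-2(\ell-2)\frac{(\sum_k|u_k|^{\ell-2}u_ky_k)^2}{|u|_\ell^{2\ell-2}}
\le2\ell\,Q(y),
\]
by dropping the second term and applying H\"older's inequality to the first. On
a line through the origin $Q(x+sy)=(s-s_0)^2Q(y)$, and the same bound holds.
Hence
\[
Q(x+y)\le Q(x)+\nabla Q(x)^\top y+\ell\,Q(y).
\]
Apply this to the successive partial sums of square integrable martingale
differences $\zeta_i$. The gradient terms are integrable, as $\nabla Q$ grows
linearly, and have mean zero. Thus
\begin{equation}\label{eq:mart}
\E Q\Big(\sum_i\zeta_i\Big)\le\ell\sum_i\E Q(\zeta_i).
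\end{equation}
The sums $\sum_{i=1}^{j-1}f(X_i,X_j)$ are martingale differences in $j$ for the
filtration $\sigma(X_1,\dots,X_j)$. For fixed $j$, their terms are martingale
differences in $i$ for the filtration $\sigma(X_j,X_1,\dots,X_i)$. Using
\eqref{eq:mart} twice gives
\[
\E Q\Big(\sum_{i<j}f(X_i,X_j)\Big)\le\ell^2\binom n2\E Q(f).
\]
Conclude by \eqref{eq:norms} and the bound $\E\|f\|^2\le16\,\E\|h\|^2$, which
follows from Jensen's inequality.
\end{proof}

\begin{rmk}\label{rmk:max}
Inequality \eqref{eq:mart} and its proof are Nemirovski's; see
\cite{dgvw2010,jn2008}. Applying a martingale inequality once for each index is
a known method for Banach-valued U-statistics; see \cite{giraudo2024}. The
maximal inequality in \cite[Theorem 5.1]{chen2016} separates the moments of
single coordinates from those of the maximum. Lemma~\ref{lem:max} does not, and
the Gaussian approximation turns out not to need that refinement.
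\end{rmk}

\subsection{Anti-concentration and smoothing}\label{sec:smooth}

\begin{lem}[Gaussian maxima]\label{lem:gauss}
Let $Z\sim N(0,\Gamma)$ with $\Gamma_{kk}=1$ for all $k$. Then
$\E\|Z\|^4\le e^4\ell^2$, and
\[
\Prob(|m(x+Z)|\le\delta)\le9\delta\sqrt\ell
\qquad\text{for all }x\in\R^d,\ \delta>0.
\]
\end{lem}

\begin{proof}
A standard normal variable has $L^\ell$-norm at most $\sqrt\ell$. Therefore
$(\E\|Z\|^4)^{1/4}\le(\E|Z|_\ell^\ell)^{1/\ell}\le e\sqrt\ell$.

Partition $\{z:m(x+z)>0\}$ into sets $A_1,\dots,A_d$ according to the first
index at which $x+z$ attains its maximum. Let $\gamma_k$ be the $k$th column of
$\Gamma$. Adding $\delta\gamma_k$ to a vector raises its $k$th coordinate by
$\delta$ and every other coordinate by at most $\delta$. Hence
\[
A_k+\delta\gamma_k\subset A_k\cap\{z:m(x+z)>\delta\}.
\]
The law of $Z-\delta\gamma_k$ has density $e^{-\delta z_k-\delta^2/2}$ with
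respect to the law of $Z$, as one sees by comparing moment generating
functions. Since the $A_k$ are disjoint and $e^u\ge1+u$,
\begin{align*}
\Prob(m(x+Z)>\delta)
&\ge\sum_k\Prob(Z-\delta\gamma_k\in A_k)
=\sum_k\E\big[\vone\{Z\in A_k\}\,e^{-\delta Z_k-\delta^2/2}\big]\\
&\ge\Prob(m(x+Z)>0)-\delta\,\E\|Z\|-\delta^2/2.
\end{align*}
So $\Prob(0<m(x+Z)\le\delta)\le3\delta\sqrt\ell$ for $\delta\le1$, and this is
trivial for $\delta>1$. Adding a scalar to $x$ gives the same bound for every
interval $(a,a+\delta]$. Three such intervals cover $[-\delta,\delta]$.
\end{proof}

\begin{rmk}\label{rmk:gauss}
Up to the constant, the second bound is Nazarov's inequality
\cite{nazarov2003,cck2017b}. Splitting according to the maximizing coordinate,
and a bound in terms of the expected maximum, appear in \cite{cck2015}. The
closest proof we know is that of Chernozhukov and Koike
\cite[Theorem 1]{ck2026}, who smooth the maximum, integrate by parts and pass
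to two limits. The translation above is a finite version of that argument and
needs neither smoothing nor limits.
\end{rmk}

Fix once and for all a $C^3$ function $\lambda:\R\to[0,1]$ equal to $1$ on
$(-\infty,1]$ and to $0$ on $[2,\infty)$. Given $\delta>0$, put
$\beta=\ell/\delta$ and
\[
G(x)=\log\sum_ke^{\beta x_k},\qquad
\pi_k(x)=e^{\beta x_k-G(x)},\qquad
v(x)=\lambda(G(x)/\ell).
\]
The weights $\pi_k(x)$ sum to one. Since
$m(x)/\delta\le G(x)/\ell\le m(x)/\delta+1$,
\begin{equation}\label{eq:sandwich}
\vone\{m(x)\le0\}\le v(x)\le\vone\{m(x)\le2\delta\}.
\end{equation}

\begin{lem}[Taylor remainder]\label{lem:taylor}
Let $R(x,y)=v(x+y)-v(x)-\nabla v(x)^\top y-\frac12y^\top\nabla^2v(x)y$. For all
$x,y\in\R^d$ and $r\ge3$,
\[
\ell\,|R(x,y)|\lesssim
\vone\{|m(x)|\le3\delta\}\sum_k\pi_k(x)|\beta y_k|^3+\|\beta y\|^r .
\]
\end{lem}

\begin{proof}
The first three derivatives of $s\mapsto G(x+sy)$ are the mean, the variance
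and the third central moment of a variable that equals $\beta y_k$ with
probability $\pi_k(x+sy)$. The $j$th of them is thus at most $(2\mu_s)^j$ in
absolute value, where $\mu_s^3=\sum_k\pi_k(x+sy)|\beta y_k|^3$. By the chain
rule, the $j$th derivative of $s\mapsto v(x+sy)$ has absolute value
$\lesssim\mu_s^j/\ell$ for $j=1,2,3$. In particular $\nabla v$ and $\nabla^2v$
are bounded, and Taylor's theorem gives
\[
\ell\,|R(x,y)|\lesssim\sup_{0\le s\le1}\mu_s^3.
\]
If $\|\beta y\|>1$, then $\mu_s^3\le\|\beta y\|^3\le\|\beta y\|^r$. If
$\|\beta y\|\le1$, then $\pi_k(x+sy)\le e^2\pi_k(x)$. In that case also
$\|y\|\le\delta$. So when $|m(x)|>3\delta$, \eqref{eq:sandwich} shows that $v$
is constant on the segment from $x$ to $x+y$, and $R(x,y)=0$.
\end{proof}

\subsection{Proof of results in Section \ref{sec:GA}}\label{sec:proof}

\begin{thm}[Non-asymptotic bound]\label{thm:master}
Let $d\ge1$ and $q\ge3$. Suppose that $\E g_k^2=1$ for all $k$ and that
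$M=(\E\|h\|^q)^{1/q}<\infty$. Put $D=\max_k\E|g_k|^3$. Then
\[
\rho(T,Z)\lesssim\varepsilon:=\Big(\frac{D^2\ell^7}{n}\Big)^{1/6}
+\Big(\frac{M^2\ell^3}{n^{1-2/q}}\Big)^{1/3}.
\]
In particular, the constant does not depend on $q$.
\end{thm}

\begin{proof}
We may assume $\varepsilon\le1/4$. Take $\delta=\varepsilon/\sqrt\ell$ in the
definition of $v$, and write
$b=\beta/\sqrt n=\ell^{3/2}/(\varepsilon\sqrt n)$. Since $D\ge1$, the
definition of $\varepsilon$ gives $1/n\le\varepsilon$ and
\begin{equation}\label{eq:params}
\frac{nb^3D}{\ell}=\frac{D\ell^{7/2}}{\varepsilon^3\sqrt n}\le1,\qquad
nb^4\ell=\frac{\ell^7}{\varepsilon^4n}\le\varepsilon^2,\qquad
n^{1/q}bM\le\sqrt\varepsilon.
\end{equation}

{\it Step 1. Compare $L$ with $Z$.} Fix $t\in\R^d$. Let
$\xi_i=g(X_i)/\sqrt n$, let $\eta_1,\dots,\eta_n$ be iid $N(0,\Gamma/n)$ and
independent of the data, and set
\[
V_i=\sum_{j<i}\eta_j+\sum_{j>i}\xi_j-t.
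\]
The vectors $\xi_i$ and $\eta_i$ are independent of $V_i$ and have the same
mean and covariance. Telescoping and cancelling the Taylor polynomials, we get
\[
\Delta:=\E v(L-t)-\E v(Z-t)
=\sum_{i=1}^n\E\big[R(V_i,\xi_i)-R(V_i,\eta_i)\big].
\]
Apply Lemma~\ref{lem:taylor} with $r=q$ for $\xi_i$ and $r=4$ for $\eta_i$, and
condition on $V_i$. The weights $\pi_k(V_i)$ sum to one, while
$\E|g_k|^3\le D$ and $\E|Z_k|^3\le2D$. Also $\E\|g\|^q\le(2M)^q$ by Jensen's
inequality, and $\E\|Z\|^4\lesssim\ell^2$ by Lemma~\ref{lem:gauss}. With
\eqref{eq:params}, this yields
\begin{align*}
|\Delta|&\lesssim\frac{b^3D}{\ell}\sum_{i=1}^n\Prob(|m(V_i)|\le3\delta)
+n(2bM)^q+nb^4\ell\\
&\le\frac1n\sum_{i=1}^n\Prob(|m(V_i)|\le3\delta)
+(2\sqrt\varepsilon)^q+\varepsilon^2.
\end{align*}
Here $(2\sqrt\varepsilon)^q\le4\varepsilon$, because $2\sqrt\varepsilon\le1$.
Given the data, $V_i$ is distributed as a translate of $\sqrt{(i-1)/n}\,Z$.
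After rescaling, Lemma~\ref{lem:gauss} bounds the $i$th probability by
$27\varepsilon\sqrt{n/(i-1)}$ for $i\ge2$. The average of the probabilities is
therefore at most $1/n+54\varepsilon$. We have shown that
\begin{equation}\label{eq:smooth}
\sup_{t\in\R^d}|\E v(L-t)-\E v(Z-t)|\lesssim\varepsilon.
\end{equation}

{\it Step 2. Restore $W$ and remove the smoothing.} By Markov's inequality,
Lemma~\ref{lem:max} and \eqref{eq:params},
\[
\Prob(\|W\|>\delta)\lesssim\frac{\ell^2M^2}{n\delta^2}=b^2M^2\le\varepsilon.
\]
On the event $\|W\|\le\delta$, \eqref{eq:sandwich} gives
\[
v(L-t+3\delta)\le\vone\{T\le t\}\le v(L-t-\delta).
\]
Taking expectations and using \eqref{eq:smooth}, we find an absolute constant
$c$ such that
\[
\E v(Z-t+3\delta)-c\varepsilon\le\Prob(T\le t)\le\E v(Z-t-\delta)+c\varepsilon.
\]
Both $v(Z-t+3\delta)$ and $v(Z-t-\delta)$ equal $\vone\{Z\le t\}$ outside the
event $|m(Z-t)|\le3\delta$. By Lemma~\ref{lem:gauss}, that event has
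probability at most $27\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:exp} and \ref{thm:poly}]
Dividing each $h_k$ by $(\E g_k^2)^{1/2}\ge C_1^{1/2}$ does not change
$\rho(T,Z)$. We apply Theorem~\ref{thm:master} to the standardized kernel, to
which $D$ and $M$ now refer. Below, $C$ depends only on $C_1$ and $C_2$. Under
either set of assumptions,
\[
\ell\le3\log(pn),\qquad D\le8C_1^{-3/2}\max_k\E|h_k|^3\le CB_n.
\]
As $B_n\ge1$, either scaling condition makes the first term of $\varepsilon$ at
most $Cn^{-K/6}$. It remains to bound the second term.

Under (GA.1), take $q=2\log(pn)\ge3$, so that $2nd\le e^q$. The inequality
$u^q\le q^qe^u$ for $u\ge0$ gives
\[
n\,\E\|h\|^q\le2nd\,(qB_n)^q\le(eqB_n)^q.
\]
Hence $n^{1/q}M\le CB_n\log(pn)$. By (GA.2), the second term is at most
$C(B_n^2\log^5(pn)/n)^{1/3}\le Cn^{-K/3}$.

Under (GA.1'), take $q=4$, so that $M\le CB_n$. By (GA.2'), the second term is
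at most $C(B_n^4\log^6(pn)/n)^{1/6}\le Cn^{-K/6}$.
\end{proof}

\begin{rmk}[Comparison with earlier Lindeberg arguments]\label{rmk:lindeberg}
Lindeberg replacement with the smooth maximum goes back to Chatterjee
\cite{chatterjee2005}. In its plain form it involves $\E\|g\|^3$ in place of
$\max_k\E|g_k|^3$, and it then loses too much in $B_n$ to give either theorem;
see \cite[Comment 2.5]{cck2013}. The test function $v$, the stability of the
weights $\pi_k$ and the localization near the boundary come from
\cite{cck2013,cck2017}. The closest precedent for Step~1 is the work of
Kuchibhotla, Mukherjee and Banerjee \cite{kmb2021} on sup-norm balls. They
combine these devices with Lindeberg replacement and with a moment of the norm
of adjustable order, and they bound the approximation errors of all the hybrid
sums together. Step~1 avoids this by reading the boundary probability directly
from the Gaussian part of $V_i$. Exploiting that Gaussian part is also a
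familiar idea; see, for instance, \cite{lopes2022}. Coordinatewise
standardization of the kernel is used in \cite{sck2019}.
\end{rmk}

\end{document}
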